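# How Much of the Reference Policy Is Needed? The Query–Episode Trade-off in Policy Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy finetuning is online reinforcement learning (RL) aided by a reference policy $\mu$ with single-policy concentrability $C^\star$. Xie et al. (2021) showed that, when $\mu$ can be consulted for free, it is optimal either to ignore $\mu$ or to execute it in every episode. We count the actions drawn from $\mu$ and determine the minimax trade-off between these queries and episodes, up to logarithmic factors. Consider an MDP with $S$ states, $A$ actions and horizon $H$, where $2\le C^\star\le A$. With $q$ queries, accuracy $\varepsilon$ (below an absolute constant) costs $H^3SA_{\rm eff}/\varepsilon^2$ episodes, where $A_{\rm eff}$ passes through three phases. It equals $A$ until $q\approx H^2SC^\star$. It then decays as $A(H^2SC^\star/q)^2$. It reaches its floor $C^\star$ at $q\approx H^2S\min\{\sqrt{AC^\star},C^\star/\varepsilon\}$, by a jump when $A$ is large. The lower bound holds for all adaptive algorithms, and a polynomial-time algorithm matches it. In particular, offline reduction draws at least $H^2/\varepsilon$ times more reference actions than necessary. We also show that logged trajectories of $\mu$ cannot achieve the optimal trade-off.

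## 1 Introduction

RL agents often start from an existing policy, such as a pretrained model or a human operator. Learning then consumes two resources: interaction with the environment, and calls to that policy. Either can be the expensive one.

Xie et al. [1] formalized this situation as *policy finetuning*. Their learner has two kinds of moves, playing an episode and consulting a reference policy $\mu$, and pays only for the first. Under single-policy concentrability, they proved that $\widetilde\Theta(H^3S\min\{C^\star,A\}/\varepsilon^2)$ episodes are necessary and sufficient for small $\varepsilon$. This rate is attained by one of two baselines. Purely online RL never consults $\mu$. Offline reduction consults it at every step, for a total of $H^4SC^\star/\varepsilon^2$ draws. The episode count cannot be improved, which leaves the following question:

> *How often must the reference policy be consulted, and what is the best possible sample complexity with fewer consultations?*

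We answer this question for tabular MDPs with $2\le C^\star\le A$. (For $C^\star>A$, purely online RL is already optimal.) Our contributions are as follows.

- We prove a lower bound on the error of every algorithm that plays $n$ episodes and makes $q$ queries (Section 3). It shows that the first $H^2SC^\star$ queries are worthless in the worst case. This is $H$ times the cost of drawing $C^\star$ actions at every state and step.
- We prove a stronger lower bound for learners that see $\mu$ only through logged trajectories, as in the usual model of hybrid RL (Section 3).
- We give an algorithm that matches the first lower bound, combined with that of [1], for all budgets and all accuracies below a constant (Section 4). It treats the actions sampled from $\mu$ as candidates, and charges each a fictitious price that grows with its position in the sample.

The table summarizes the consequences when $A\gg C^\star$, omitting logarithmic factors.

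| Method | Episodes | Actions drawn from $\mu$ |
|---|---|---|
| Purely online [4] | $H^3SA/\varepsilon^2$ | $0$ |
| Offline reduction [1, 3] | $H^3SC^\star/\varepsilon^2$ | $H^4SC^\star/\varepsilon^2$ |
| Any method using logged trajectories (Proposition 2) | $H^3SC^\star/\varepsilon^2$ | at least $H^2S\min\{A,\ HC^\star/\varepsilon\}$ |
| Optimal (Corollary 4) | $H^3SC^\star/\varepsilon^2$ | $H^2S\min\{\sqrt{AC^\star},\ C^\star/\varepsilon\}$ |

### 1.1 Related work

**Offline and online RL.** The single-policy concentrability framework is due to Rashidinejad et al. [2]. Li et al. [3] extended the offline rate of [1] to all accuracies, and Zhang et al. [4] obtained the online rate for all accuracies. These results give the episode complexities at the two ends of our trade-off.

**Hybrid RL.** Several works combine a given dataset with online interaction [5, 6, 7]. Tiapkin et al. [8] show that $N$ demonstrations of a near-optimal expert reduce the online cost to $\widetilde O(\mathrm{poly}(S,A,H)/(N\varepsilon^2))$. Our reference policy may be far from optimal, and the learner chooses where to query it. The online cost then decays with the square of the budget.

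**Counting queries to a policy.** The closest model is that of Foster, Mhammedi and Rohatgi [9]. They count both reward queries and samples from a base policy in KL-regularized problems with linear softmax policies, and show that coverage lower bounds the number of samples. Other query models appear in [10, 11]. We are not aware of an earlier characterization of the joint complexity in tabular policy finetuning.

**Techniques.** Restricting maximization to actions sampled from a policy is the idea behind EMaQ [12] and Sampled MuZero [13]. Unequal treatment of arms appears in Lattimore's work on bandits [14]. Our hard instance combines the bandit states of [1] with a waiting action as in [16]. Our regret analysis uses monotone bonuses [15] and the profile argument of [4]. Our fallback policy comes from reward-agnostic exploration (see [20, 21]). Its construction borrows zero-reward Q-learning [17], inverse-count bonuses [18], staged updates [19] and subsampling [3].

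## 2 Preliminaries

**Markov decision processes.** We consider episodic MDPs with $S$ states, $A$ actions, horizon $H$, step-dependent transitions and a fixed initial state $s_1$. Rewards are deterministic and lie in $[0,1]$. For a triple $z=(h,s,a)$, let $r(z)$ be its reward, and let $\mathbb P_zf$ and $\mathbb V_zf$ be the mean and variance of $f$ at the next state. Along a trajectory we write $z_h=(h,s_h,a_h)$.

**Policies and values.** A Markov policy $\pi$ has values $V^\pi_h$ and visitation probabilities $d^\pi_h(s)$ and $d^\pi(z)$. The optimal values are $V_h^\star$. We abbreviate $V_1^\pi(s_1)$ to $V_1^\pi$.

**Miscellaneous.** The letter $c$ denotes a positive absolute constant that may change between occurrences. Tildes hide polylogarithmic factors. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Throughout, $H\ge8$, $S\ge4$, $A\ge3$ and $2\le C^\star\le A$.

### 2.1 Policy finetuning with a query budget

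The learner knows $S,A,H,C^\star$. It may adaptively interleave

(a) at most $n$ episodes, in which it chooses the actions, and

(b) at most $q$ *queries*, each of which names a pair $(h,s)$ and returns a fresh draw from $\mu_h(\cdot\mid s)$.

It then outputs a Markov policy $\hat\pi$. Executing $\mu$ once costs one episode and $H$ queries. We keep the assumption of [1].

**Assumption 1** (Single-policy concentrability). Some deterministic optimal policy $\pi_\star$ satisfies $d^{\pi_\star}(z)\le C^\star d^\mu(z)$ for all $z$.

Let $\mathcal R(n,q)$ be the minimax value of $\mathbb E[V_1^\star-V_1^{\hat\pi}]$ over these problems. Our bounds involve three quantities:
$$\varepsilon_{\rm off}=\sqrt{\frac{H^3SC^\star}{n}},\qquad \varepsilon_{\rm on}=\sqrt{\frac{H^3SA}{n}},\qquad \rho=\frac{H^2SC^\star}{q}.$$

We use two known results. By [1, Theorem 3], for $\varepsilon\le1/12$, a learner with at most $cH^3S\min\{C^\star,A\}/\varepsilon^2$ episodes has worst-case expected error at least $\varepsilon$, even if it knows $\mu$. By [4, Theorem 1], regret $\widetilde O(\sqrt{H^3SAn})$ is achievable without $\mu$ for every $n$. Hence, for every $q$,
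$$c\,(\varepsilon_{\rm off}\wedge1)\le\mathcal R(n,q)\le\widetilde O(\varepsilon_{\rm on}).\tag{1}$$

## 3 Lower bounds for finetuning with few queries

We first show how far the number of queries can be reduced. The proofs for this section are in Appendix B.

**Theorem 1** (Query–episode lower bound). *For all $n\ge1$ and $q\ge0$,*
$$\mathcal R(n,q)\ge c\,(\rho\wedge1)(\varepsilon_{\rm on}\wedge1).$$
*This remains true if the learner may also read $cHSA$ exact probabilities $\mu_h(a\mid s)$ of its choice.*

The allowance in the last sentence is the largest possible up to a constant, since $HSA$ probabilities determine $\mu$.

**Proof intuition.** In the hard instance of [1], $\mu$ plays each optimal action with probability about $1/C^\star$, so $\widetilde O(HSC^\star)$ queries reveal its support. Concentrability allows this probability to be much smaller at states that $\mu$ visits more often than $\pi_\star$ does.

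We exploit this with about $HS$ bandit problems. The optimal policy falls into a bandit state with probability $p$ per step and leaves at once by a hidden action. The reference policy enters deliberately and then waits, playing the hidden action with probability $\kappa\lesssim1/H$ per step. Concentrability only requires $p\lesssim C^\star\kappa$.

If $\kappa\approx HS/q$, the queries miss most hidden actions, while $\pi_\star$ meets a bandit with probability $Hp\approx\rho$. Each episode tests at most one action, so gaps of order $\varepsilon_{\rm on}$ go undetected. Waiting costs one unit of reward per step, which limits the usable gap to $1$. The error is the product of the probability and the gap.

**Logged trajectories are weaker.** Suppose the $q$ reference actions arrive as $q/H$ independent trajectories of $\mu$, and that these do not count toward $n$.

**Proposition 2** (Lower bound for logged data). *Every learner that sees $\mu$ only through $q/H$ trajectories, and plays $n$ further episodes, has worst-case expected error at least*
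$$c\min\big\{H(\rho\wedge1),\ \sqrt{\rho\wedge1}\;\varepsilon_{\rm on}\big\}.$$

For $\rho\le1$, the terms $\rho$ and $\rho\,\varepsilon_{\rm on}$ of Theorem 1 thus become $H\rho$ and $\sqrt\rho\,\varepsilon_{\rm on}$. We show next that the smaller terms are achievable with queries.

## 4 Optimal finetuning via priced action pools

A natural plan is to draw $m$ actions from $\mu$ at every $(h,s)$ and run online RL on this pool. For accuracy $\varepsilon$, Theorem 1 suggests $m\approx HC^\star/\varepsilon$. The standard online bound then gives $H^4SC^\star/\varepsilon^3$ episodes, which is too many. Algorithm 1 removes the excess by pricing the candidates.

---

**Algorithm 1: Priced-Pool**

**Input:** $n\ge H^3SC^\star$ and $q\ge H^2SC^\star$. Set
$$m=\min\Big\{\Big\lfloor \frac q{2HS}\Big\rfloor,\Big\lceil \frac{HC^\star}{\varepsilon_{\rm off}}\Big\rceil\Big\},\qquad \beta=\frac{\varepsilon_{\rm off}}{HSC^\star}.$$

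1. **Fallback.** If $n\ge H^3SA$, use $2n$ episodes to compute the policy $\pi^0$ of Lemma C.2. Otherwise let $\pi^0$ be any deterministic policy.
2. **Prices.** Execute $\mu$ for $HS$ episodes. Let $\hat d_h(s)=(1+\text{number of visits to }(h,s))/(HS+1)$ and $w_h(s)=\beta/\hat d_h(s)$.
3. **Pools.** At each $(h,s)$, set $a_0=\pi^0_h(s)$ and draw $a_1,\dots,a_m$ from $\mu_h(\cdot\mid s)$. The *priced MDP* has actions $0,\dots,m$. Its action $i$ executes $a_i$ and subtracts $\Delta(h,s,i)=H\wedge(i\,w_h(s))$ from the reward.
4. **Learning.** Run the optimistic value iteration of Appendix D on the priced MDP for $n$ episodes. Return one of its $n$ policies uniformly at random, viewed as a policy of the original MDP.

---

**Why prices help.** Playing an action $N$ times costs about $\sigma\sqrt N$ in regret, where $\sigma^2$ is its next-state value variance. The prices are fictitious, so the true return exceeds the priced return by $N\Delta$. The net cost is at most about $\sigma^2/\Delta$. Since $\Delta$ grows linearly in $i$, these costs form a harmonic series, and the leading term depends only logarithmically on $m$. Meanwhile, concentrability ensures that $\pi_\star$ pays little.

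The fallback policy limits the loss at states whose pool misses the optimal action. It is the source of the product $\rho\,\varepsilon_{\rm on}$ in the next theorem, which is proved in Appendix C.

**Theorem 3** (Guarantee for Priced-Pool). *Algorithm 1 uses at most $4n$ episodes and $q$ queries.*

(a) *Under Assumption 1, $\ \mathbb E[V_1^\star-V_1^{\hat\pi}]\le\widetilde O\big(\varepsilon_{\rm off}+\rho\,(\varepsilon_{\rm on}\wedge1)\big)$.*

(b) *Every policy $\pi$ with $d^\pi\le C^\star d^\mu$, even a randomized or suboptimal one, satisfies $\mathbb E[V_1^\pi-V_1^{\hat\pi}]\le\widetilde O(\varepsilon_{\rm off}+\rho)$.*

*The hidden factors are polynomial in $\log n$ alone.*

**Corollary 4** (Minimax trade-off). *For all $n\ge1$ and $q\ge0$,*
$$\mathcal R(n,q)\wedge1=\widetilde\Theta\Big(\big[\varepsilon_{\rm off}+(\rho\wedge1)(\varepsilon_{\rm on}\wedge1)\big]\wedge1\Big).$$

*Proof.* The lower bound follows from (1) and Theorem 1. For the upper bound, the right side has constant order if $n<8H^3SC^\star$, and (1) suffices if $\rho>1$. Otherwise apply Theorem 3 with $\lfloor n/4\rfloor$ in place of $n$. ∎

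**Three phases.** Let $\varepsilon$ be below a small absolute constant. Solving for $n$ shows that, up to logarithmic factors in both budgets, the optimal number of episodes is $H^3SA_{\rm eff}/\varepsilon^2$, where
$$A_{\rm eff}=\begin{cases}A,& q\le H^2SC^\star,\\[2pt] \max\{C^\star,\ A\,(H^2SC^\star/q)^2\},& H^2SC^\star<q<H^2SC^\star/\varepsilon,\\[2pt] C^\star,& q\ge H^2SC^\star/\varepsilon.\end{cases}$$
If $A\gg C^\star/\varepsilon^2$, the last transition is a jump. Just below the threshold, order $H^3SA$ episodes are needed. Just above it, the complexity does not depend on $A$.

## 5 Conclusion & discussions

The two rates of [1] are the endpoints of a trade-off between episodes and queries, and we have determined that trade-off up to logarithmic factors. In its middle phase, the benefits of exploration and of the reference policy multiply.

Our characterization concerns expected errors below a constant, and the algorithm takes $C^\star$ as input. We leave open the range $1\ll\varepsilon\le H$, adaptation to unknown $C^\star$, and the exact logarithmic factors.

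## Appendix A. Technical tools

In the upper-bound proofs, $n\ge H^3SC^\star$ and $\iota=10\log n$.

**Lemma A.1** (Total variance). *Let $\phi_1,\dots,\phi_{H+1}$ map states to $[0,H]$. Let $\zeta\in[H+1]$ be a time such that $\{\zeta\le h\}$ is determined by $z_1,\dots,z_h$. For every policy $\pi$,*
$$\mathbb E_\pi\sum_{h<\zeta}\mathbb V_{z_h}\phi_{h+1}\le \mathbb E_\pi\big[\phi_\zeta(s_\zeta)^2\big]+2H\,\mathbb E_\pi\sum_{h<\zeta}\big(\phi_h(s_h)-\mathbb P_{z_h}\phi_{h+1}\big)_+.$$

*Proof.* Write the variance as $[\mathbb P_{z_h}\phi_{h+1}^2-\phi_h(s_h)^2]+[\phi_h(s_h)^2-(\mathbb P_{z_h}\phi_{h+1})^2]$. The first bracket telescopes in expectation. For the second, use $x^2-y^2\le2H(x-y)_+$ on $[0,H]$. ∎

For an empirical distribution $\hat{\mathbb P}$ of $L\ge1$ samples, with variance operator $\hat{\mathbb V}$, and for $f$ with values in $[0,H]$, define
$$b(f)=\inf_{0<\lambda\le1/(2H)}\Big\{\lambda\hat{\mathbb V}f+\frac{2\iota}{\lambda L}\Big\}.$$

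**Lemma A.2** (Properties of the bonus).

(a) *The map $f\mapsto\hat{\mathbb P}f+b(f)$ is nondecreasing.*

(b) *$b(f)\le3\sqrt{\iota\hat{\mathbb V}f/L}+4H\iota/L$.*

(c) *If $f$ is fixed and the samples are i.i.d. from $\mathbb P$, then with probability at least $1-4e^{-\iota}$,*
$$|(\hat{\mathbb P}-\mathbb P)f|\le b(f)\quad\text{and}\quad\hat{\mathbb V}f\le2\mathbb Vf+2H^2\iota/L.$$

*Proof.* (a) For fixed $\lambda$, the derivative in $f(s)$ is $\hat{\mathbb P}(s)[1+2\lambda(f(s)-\hat{\mathbb P}f)]\ge0$.

(b) Take $\lambda=\frac1{2H}\wedge\sqrt{2\iota/(L\hat{\mathbb V}f)}$.

(c) By [22, Theorem 1], $|(\hat{\mathbb P}-\mathbb P)f|\le\sqrt{2\iota\hat{\mathbb V}f/L}+3H\iota/L$ with probability at least $1-3e^{-\iota}$. For each admissible $\lambda$, the two terms are at most $\lambda\hat{\mathbb V}f+\iota/(2\lambda L)$ and $3\iota/(2\lambda L)$. The variance bound follows from $\hat{\mathbb V}f\le\hat{\mathbb P}(f-\mathbb Pf)^2$ and Bernstein's inequality. ∎

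We also use the following Chernoff bounds. Let $N$ be a sum of adapted indicators and $\bar N$ the sum of their conditional means. Then each of
$$N\le2\bar N+\iota,\qquad N\ge\bar N/2-\iota\tag{2}$$
fails with probability at most $e^{-\iota}$. Indeed, $e^{N-2\bar N}$ and $e^{\bar N/2-N}$ both have expectation at most one.

## Appendix B. Proofs for Section 3

### B.1 An identification lemma

Let $\theta_1,\dots,\theta_J$ be independent and uniform on $[K]$, where $K\ge2$. Fix $0<\kappa\le1/2$ and $0<\tau\le1/4$, and let $c_0=10^{-4}$. A player adaptively performs the following operations, and then guesses every $\theta_j$.

- *Ask $j$:* receive $\theta_j$ with probability $\kappa$, and $0$ otherwise.
- *Pull $(j,a)$:* receive a Bernoulli variable with mean $\frac12+\tau\mathbf 1\{a=\theta_j\}$.
- *Check $(j,a)$:* receive $\mathbf 1\{a=\theta_j\}$.

**Lemma B.1.** *Suppose the expected numbers of asks, pulls and checks are at most $c_0J/\kappa$, $c_0JK/\tau^2$ and $c_0JK$, respectively. Then the expected number of wrong guesses is at least $J/4$.*

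*Proof.* Call $j$ *overloaded* if it receives more than $32c_0/\kappa$ asks, more than $32c_0K/\tau^2$ pulls, or more than $32c_0K$ checks. By Markov's inequality, at most $3J/32$ indices are overloaded in expectation.

Fix $j$. Stop the player, without a guess, just before it would overload $j$. Let $P_a$ be the law of the stopped game when $\theta_j=a$, modified so that all checks on $j$ return $0$. Let $P_0$ be the law when, in addition, all asks on $j$ return $0$ and all pulls on $j$ are fair. The other labels keep their prior in both laws.

Let $F_a$ be the event that the player checks $(j,a)$ or guesses $\theta_j=a$. Given $\theta_j=a$, the true stopped game agrees with $P_a$ until $(j,a)$ is checked. So the conditional probability that $j$ is guessed correctly without being overloaded is at most $P_a(F_a)$. Also, $\sum_aP_0(F_a)\le1+32c_0K$.

An ask on $j$ contributes $-\log(1-\kappa)\le2\kappa$ to $\mathrm{KL}(P_0\|P_a)$. A pull of $(j,a)$ contributes $-\frac12\log(1-4\tau^2)\le4\tau^2$. No other operation contributes. The chain rule therefore gives $\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le64c_0+128c_0$. By the inequalities of Pinsker and Jensen,
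$$\frac1K\sum_aP_a(F_a)\le\frac1K+32c_0+\sqrt{96c_0}<0.61.$$
The expected fraction of correct guesses is thus at most $0.61+3/32<3/4$. ∎

### B.2 Proof of Theorem 1

**Construction of hard instances.** Set
$$T=\lfloor H/4\rfloor,\quad S'=S-3,\quad K=A-1,\quad J=TS',\quad G=H-T-2\ge H/2,$$
and
$$\kappa=\frac1{2T}\wedge\frac{c_0J}q,\qquad p=\frac1{2T}\wedge\frac{C^\star\kappa}4,\qquad \tau=\frac1H\wedge\sqrt{\frac{c_0JK}n}.$$
The states are an initial hub $o$, bandit states $x_1,\dots,x_{S'}$, and absorbing states $s_g,s_b$. The actions are $0,\dots,K$. The $J$ pairs $j=(h,x_i)$ with $2\le h\le T+1$ are called *active*. Each carries an independent uniform label $\theta_j\in[K]$.

- At steps $h\le T$, the hub moves to a uniformly random bandit state with probability $p$, and otherwise stays. There is one exception: at step 1, every nonzero action makes this move with probability one. After step $T$ the hub is absorbing.
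- At an active pair $j$, action $0$ stays in the same state. An action $a\ne0$ moves to $s_g$ with probability $\frac12+\tau\mathbf 1\{a=\theta_j\}$, and to $s_b$ otherwise. At all other steps, bandit states are absorbing.
- The states $o$ and $s_g$ always pay $1$. The state $s_b$ pays $1$ at steps $h\le T+2$ and $0$ afterwards. Bandit states pay $0$.

At step 1, $\mu$ plays actions $0$ and $1$ with probability $1/2$ each. At an active pair $j$, it plays $\theta_j$ with probability $\kappa$ and $0$ otherwise. Everywhere else it plays $0$.

**Optimal policy and gaps.** At an active pair $j$ of step $h$, an action $a\neq0$ has value $H-h-G/2+\tau G\mathbf 1\{a=\theta_j\}$. By backward induction, $\theta_j$ is optimal and action $0$ loses at least $1\ge\tau G$. So every action other than $\theta_j$ has gap at least $\tau G$.

Under optimal play, entering a bandit state at any active step lowers the total return from $H$ by $1+G(\frac12-\tau)\ge1$ in expectation. A nonzero action at step 1 therefore has gap at least $(1-p)^T\ge1/2$. Hence the policy $\pi_\star$ that plays $\theta_j$ at active pairs and $0$ elsewhere is optimal.

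**Concentrability.** At step 1 the visitation ratio is at most $2\le C^\star$. At an active pair,
$$d^{\pi_\star}(j,\theta_j)\le\frac p{S'},\qquad d^\mu(j,\theta_j)\ge\frac{(1-\kappa)^T\kappa}{2S'}\ge\frac\kappa{4S'},$$
so the ratio is at most $C^\star$. At every remaining pair, both policies play action $0$. The ratio there is a ratio of state probabilities, which is at most the largest state-action ratio at the previous step. Assumption 1 follows by induction on $h$.

**From wrong guesses to suboptimality.** Let $\hat\pi$ play action $0$ at step 1 with probability $\alpha$, and put $\mathcal L=\sum_j(1-\hat\pi(\theta_j\mid j))\le J$. This policy visits each active pair with probability at least $\alpha p/(2S')$. Its suboptimality is its expected sum of gaps, so
$$V_1^\star-V_1^{\hat\pi}\ge\frac{1-\alpha}2+\alpha\frac{p\tau G}{2S'}\mathcal L\ge\frac{p\tau G}{2S'}\mathcal L.\tag{3}$$
The last step uses $pT\tau G/2\le1/4$.

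The player of Lemma B.1 can simulate the learner. An episode needs at most one pull, a query at most one ask, and an exact probability at most one check. Our parameters satisfy $q\le c_0J/\kappa$ and $n\le c_0JK/\tau^2$, and the lemma allows $c_0JK\ge cHSA$ checks. Guessing by sampling from $\hat\pi$ shows that $\mathbb E\mathcal L\ge J/4$.

The error averaged over the labels is therefore at least $pT\cdot\tau G/8$. Finally, $pT\ge c(\rho\wedge1)$ and $\tau G\ge c(\varepsilon_{\rm on}\wedge1)$. ∎

### B.3 Proof of Proposition 2

Modify the construction as follows. Remove the exception at step 1, and let $\mu$ play $0$ there. Let action $0$ at an active pair lead to $s_b$. Choose the parameters by
$$\kappa=\frac1{C^\star},\qquad pT=\frac12\wedge\frac{c_0C^\star HJ}q,\qquad \tau=\frac14\wedge\sqrt{\frac{c_0JK}{pTn}}.$$
The probability of visiting an active pair no longer depends on the policy. The ratio at active pairs is therefore $C^\star$, and Assumption 1 follows by the same induction. Wrong actions at active pairs still have gap at least $\tau G$, so the final bound in (3) still holds.

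Each trajectory meets at most one active pair, and does so with probability at most $pT$. A logged visit can be simulated by one ask: if the label is revealed, the simulator draws the next state itself using the known bias $\tau$. In expectation there are at most $pTq/H\le c_0J/\kappa$ asks and $pTn\le c_0JK/\tau^2$ pulls.

Lemma B.1 again gives error at least $pT\cdot\tau G/8$. Since $pT$ has order $\rho\wedge1$, this is the claimed bound. ∎

## Appendix C. Proof of Theorem 3

### C.1 Some lemmas

The first two lemmas describe the subroutines. They are proved in Appendices D and E.

**Lemma C.1** (Regret by triple). *Consider an MDP with horizon $H$, with $Z\le n$ triples, and with deterministic rewards in $[-H,1]$. Suppose every $(h,s)$ has an action of nonnegative reward. Let $W_h\in[0,H]$ be its optimal values and $\sigma(z)^2=\mathbb V_zW_{h+1}$. The expected regret of the algorithm of Appendix D over $n$ episodes satisfies*
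$$\mathrm{Reg}\le c\sqrt\iota\;\mathbb E\sum_z\sigma(z)\sqrt{N(z)}+cHZ\iota^3,$$
*where $N(z)$ is the number of visits to $z$.*

**Lemma C.2** (Fallback policy). *Suppose $n\ge H^3SA$. With $2n$ episodes and no queries, one can compute a deterministic policy $\pi^0$ such that, with probability at least $1-1/n$, for all policies $\nu$ and steps $h$,*
$$\sum_sd_h^\nu(s)\big(V_h^\star-V_h^{\pi^0}\big)(s)\le c\iota^5\varepsilon_{\rm on}.$$

In the rest of this appendix, $W$ and $\sigma$ refer to the priced MDP, and
$$\Lambda=\sum_{h,s}d_h^\mu(s)w_h(s).$$
In the next two lemmas we condition on $\pi^0$ and $\hat d$, so expectations are over the pools. The function $W_h$ depends only on the pools at steps $h,\dots,H$. For the analysis, extend each pool to an infinite i.i.d. sequence $a_1,a_2,\dots$

**Lemma C.3** (Value of the priced MDP).

(a) *If $d^\pi\le C^\star d^\mu$, then $V_1^\pi-\mathbb EW_1\le3C^\star\Lambda+HC^\star/(m-1)$.*

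(b) *Under Assumption 1,*
$$V_1^\star-\mathbb EW_1\le C^\star\Lambda+\frac{C^\star}m\sum_{h,s}d_h^\mu(s)\big(V_h^\star-V_h^{\pi^0}\big)(s).$$

*Proof.* (a) Fix $(h,s)$, write $w=w_h(s)$, and condition on the pools at later steps. Define
$$X(a)=r(h,s,a)+\mathbb P_{h,s,a}W_{h+1},\qquad \bar W=\mathbb EW_h(s),\qquad Y=W_h(s)-X(a_1)+w\ge0.$$
We claim that
$$\mathbb E_{a\sim\mu_h(\cdot\mid s)}\big(X(a)-\bar W\big)_+\le2w+\frac{\mathbb EY}{m-1}.\tag{4}$$

Let $p$ be the probability that $X(a)>\bar W$. We may assume $p>0$. Let $I$ be the first index $i\ge2$ with $X(a_i)>\bar W$. Then $\mathbb EI\le2/p$, and $\Gamma=(X(a_I)-X(a_1)+w)_+$ is independent of $I$.

On $\{I\le m\}$ we have $X(a_I)-W_h(s)\le Iw$, and hence $\Gamma\le Y+Iw$. This gives
$$\mathbb E\Gamma=\mathbb E[\Gamma\mid I\le m]\le\frac{\mathbb EY}{\Pr(I\le m)}+w\,\mathbb E[I\mid I\le m].$$
On $\{I>m\}$ we have $X(a_I)-W_h(s)\le\Gamma$, because $Y\ge0$. Combining the two cases,
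$$\mathbb EX(a_I)-\bar W\le w\,\mathbb E[I\mid I\le m]+\frac{\Pr(I>m)}{\Pr(I\le m)}\mathbb EY\le\frac{2w}p+\frac{\mathbb EY}{(m-1)p}.$$
Here we used $\Pr(I>m)=(1-p)^{m-1}\le1/(1+(m-1)p)$. Multiplying by $p$ proves (4).

Now remove the conditioning and restore the subscripts $(h,s)$. Telescoping along $\pi$ and along $\mu$ gives
$$V_1^\pi-\mathbb EW_1=\sum_{h,s,a}d^\pi(h,s,a)\,\mathbb E\big[X_{h,s}(a)-\bar W_{h,s}\big],$$
$$\sum_{h,s}d_h^\mu(s)\,\mathbb EY_{h,s}=\mathbb EW_1-V_1^\mu+\Lambda\le H+\Lambda.$$
In the first identity, take positive parts, use $d^\pi\le C^\star d^\mu$, and apply (4). The second line then gives (a).

(b) Prices are nonnegative and action $0$ is free, so $V^{\pi^0}\le W\le V^\star$. Fix $(h,s)$ with $d_h^{\pi_\star}(s)>0$. Let $a^\star=\pi_{\star,h}(s)$ and $p=\mu_h(a^\star\mid s)>0$, and let $I$ be the first index $i\ge1$ with $a_i=a^\star$. Using action $I$ if $I\le m$, and action $0$ otherwise, we get
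$$(V_h^\star-W_h)(s)\le I\,w_h(s)+\mathbf 1\{I>m\}\big(V_h^\star-V_h^{\pi^0}\big)(s)+\mathbb P_{h,s,a^\star}(V_{h+1}^\star-W_{h+1}).$$
Unroll this along $\pi_\star$ and take expectations. The claim follows from $\mathbb EI=1/p$, $\Pr(I>m)\le1/(mp)$ and $d_h^{\pi_\star}(s)/p\le C^\star d_h^\mu(s)$. ∎

**Lemma C.4** (Variance of the candidates). *The quantity $v_h(s)=\mathbb E\,\sigma(h,s,i)^2$ is the same for all $i\ge1$, and $\sum_{h,s}d_h^\mu(s)v_h(s)\le H^2+2H\Lambda$.*

*Proof.* The first claim holds because the pools at step $h$ are independent of $W_{h+1}$.

For the second, apply Lemma A.1 with $\phi=H-W$ and $\zeta=H+1$ to the policy that always plays index $1$. Along this policy, $\mathbb P_{z_h}W_{h+1}-W_h(s_h)\le w_h(s_h)$. Its probability of visiting $(h,s)$ depends only on the pools before step $h$. That probability is therefore independent of $\sigma(h,s,1)$, and its mean is $d_h^\mu(s)$. Averaging over the pools finishes the proof. ∎

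### C.2 Proof of the main theorem

**Budgets.** The algorithm uses at most $3n+HS\le4n$ episodes and $H^2S+HSm\le q$ queries. We have $\varepsilon_{\rm off}\le1$ and $m\ge8$. With $Z=HS(m+1)$, the parameter choices give
$$Z\le n,\qquad HZ\le3n\varepsilon_{\rm off},\qquad \frac{H^2}\beta=n\varepsilon_{\rm off},\qquad \frac{HC^\star}{m-1}\le c(\rho+\varepsilon_{\rm off}).\tag{5}$$

**Accuracy of the prices.** From now on, expectations are over all randomness. If $B\sim\mathrm{Bin}(k,p)$, then $\mathbb E[(k+1)p/(B+1)]\le1$. Hence $\mathbb E[d_h^\mu(s)/\hat d_h(s)]\le1$, and
$$\mathbb E\Lambda\le\beta HS=\varepsilon_{\rm off}/C^\star.\tag{6}$$
By (2), with probability at least $1-HSe^{-\iota}$ we have $\hat d_h(s)\le2d_h^\mu(s)+2\iota/(HS)$ for all $(h,s)$. We always have $\hat d\le1$ and $v\le H^2$. So Lemma C.4 and (6) give
$$\mathbb E\sum_{h,s}\hat d_h(s)v_h(s)\le c\iota H^2.\tag{7}$$

**The prices pay for the regret.** Let $\mathrm{Pay}=\mathbb E\sum_zN(z)\Delta(z)$ be the expected total price in Step 4. We bound the first term of Lemma C.1, treating the indices $i\ge1$ and $i=0$ separately.

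For $z=(h,s,i)$ with $i\ge1$, the AM–GM inequality and the definition of $\Delta$ give
$$c\,\sigma(z)\sqrt{\iota N(z)}\le\frac{N(z)\Delta(z)}2+\frac{c^2\iota\,\sigma(z)^2}{2\Delta(z)},\qquad \frac{\sigma(z)^2}{\Delta(z)}\le H+\frac{\sigma(z)^2\hat d_h(s)}{\beta i}.$$
By (7) and $\sum_{i\le m}1/i\le\iota$, these triples contribute at most $\mathrm{Pay}/2+c\iota HZ+c\iota^3H^2/\beta$.

For $i=0$, note that every triple satisfies $\mathbb P_zW_{h+1}-W_h(s)\le\Delta(z)$. Applying Lemma A.1 with $\phi=H-W$ in each episode gives $\mathbb E\sum_zN(z)\sigma(z)^2\le nH^2+2H\,\mathrm{Pay}$. By Cauchy–Schwarz, the $HS$ triples with $i=0$ contribute at most
$$c\sqrt{\iota HS\,(nH^2+2H\,\mathrm{Pay})}\le c\sqrt{\iota H^3Sn}+\mathrm{Pay}/2+c\iota H^2S.$$

Together with (5), this shows $\mathrm{Reg}\le\mathrm{Pay}+c\iota^3n\varepsilon_{\rm off}$. The true value of a policy is its priced value plus the expected price it pays. Therefore
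$$\mathbb EV_1^{\hat\pi}=\mathbb EW_1-\frac{\mathrm{Reg}-\mathrm{Pay}}n\ge\mathbb EW_1-c\iota^3\varepsilon_{\rm off}.\tag{8}$$

**Conclusion.** Part (b) follows from (5), (6), (8) and Lemma C.3(a). Taking $\pi=\pi_\star$ gives part (a) when $\varepsilon_{\rm on}>1$.

When $\varepsilon_{\rm on}\le1$, Lemmas C.2 and C.3(b) give
$$V_1^\star-\mathbb EW_1\le\varepsilon_{\rm off}+\frac{HC^\star}m\Big(c\iota^5\varepsilon_{\rm on}+\frac Hn\Big)\le c\iota^5(\varepsilon_{\rm off}+\rho\,\varepsilon_{\rm on}).$$
Combining this with (8) proves part (a). ∎

## Appendix D. Proof of Lemma C.1

**Algorithm.** Before episode $k$, let $L_k(z)$ be the largest power of two not exceeding the number of earlier visits to $z$, or $0$ if there are none. Form $\hat{\mathbb P}_z$ and its bonus $b_z$ from the first $L_k(z)$ successors of $z$. Starting from $\bar V^k_{H+1}=0$, compute
$$\bar Q^k(z)=H\wedge\big[r(z)+\hat{\mathbb P}_z\bar V^k_{h+1}+b_z(\bar V^k_{h+1})\big],\qquad \bar V^k_h(s)=\max_a\bar Q^k(h,s,a),$$
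with $\bar Q^k(z)=H$ when $L_k(z)=0$. Play a greedy policy $\pi^k$. The assumption on the rewards ensures $\bar V^k\in[0,H]$.

**Surpluses.** Define
$$D^k=(\bar V^k-W)_+,\qquad e^k(z)=\big(\bar Q^k(z)-r(z)-\mathbb P_z\bar V^k_{h+1}\big)_+\le2H,\qquad \Sigma=\mathbb E\sum_{k,h}e^k(z_h^k).$$
Telescoping gives $\mathbb E\sum_k(\bar V_1^k-V_1^{\pi^k})\le\Sigma$. At a greedy triple, $D_h^k(s)\le e^k(z)+\mathbb P_zD_{h+1}^k$. So Lemma A.1 with $\phi=D^k$ gives
$$\mathbb E\sum_{k,h}\mathbb V_{z_h^k}D_{h+1}^k\le2H\Sigma.\tag{9}$$

**Optimism.** Draw in advance an i.i.d. list of successors for each triple. Let $\mathcal E_1$ be the event that Lemma A.2(c) holds for $f=W_{h+1}$ and the first $L$ entries of every list, for every power of two $L\le n$. On $\mathcal E_1$, Lemma A.2(a) and backward induction give $\bar V^k\ge W$, so that $\bar V^k=W+D^k$.

For $D$ with values in $[0,H]$, put $\xi=D-\mathbb P_zD$ and define
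$$F_{z,L}(D)=\Big(\hat{\mathbb P}_z\Big[\xi+\frac{\xi^2}{32H}\Big]-\frac{\mathbb V_zD}{4H}\Big)_+,$$
where $\hat{\mathbb P}_z$ uses the first $L$ entries. We have
$$\sqrt{\hat{\mathbb V}(W+D)}\le\sqrt{\hat{\mathbb V}W}+\sqrt{\hat{\mathbb V}D},\qquad 3\sqrt{\frac{\iota\hat{\mathbb V}D}L}\le\frac{\hat{\mathbb P}\xi^2}{32H}+\frac{72H\iota}L.$$
On $\mathcal E_1$, if $L=L_k(z)\ge1$, then $e^k(z)$ is at most the positive part of $b_z(\bar V^k_{h+1})+(\hat{\mathbb P}_z-\mathbb P_z)(W_{h+1}+D^k_{h+1})$. Lemma A.2(b,c) and the last display therefore give
$$e^k(z)\le c\,\sigma(z)\sqrt{\frac\iota L}+\frac{cH\iota}L+F_{z,L}(D^k_{h+1})+\frac{\mathbb V_zD_{h+1}^k}{4H}.\tag{10}$$

**Decoupling.** Let $\eta=1/(8H)$. For fixed $D$, the variable $X=\xi+\xi^2/(32H)$ has mean $\mathbb V_zD/(32H)$ and satisfies $|X|\le\frac{33}{32}|\xi|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\eta X}\le\exp(\eta\mathbb V_zD/(4H))$. Consequently,
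$$\mathbb E\exp\big(\eta LF_{z,L}(D)\big)\le2.\tag{11}$$

Following [4], we take a union bound over the table $(L_k(z))_{k,z}$. Each row is determined by the times at which it reaches each power of two. So there are at most $(n+1)^{Z(1+\log_2n)}$ possible tables.

Fix a table, a power of two $L\le n$, and an episode $k(z)$ for each $z$. Compute the functions $D^k$ from this table and the lists. Then $D^k_{h+1}$ depends only on the lists at steps after $h$. Integrating out the lists in the order $h=1,\dots,H$ and using (11) gives
$$\mathbb E\exp\Big(\eta\sum_zLF_{z,L}\big(D_{h+1}^{k(z)}\big)\Big)\le2^Z.$$
Apply Markov's inequality and a union bound over the table, over $L$, and over the $n^Z$ choices of $k(\cdot)$. This yields an event $\mathcal E_2$ of probability at least $1-e^{-\iota}$ on which the realized run satisfies
$$\sum_L\sum_zL\max_kF_{z,L}(D_{h+1}^k)\le cHZ\iota^3.$$

**Summation.** Each triple is visited at most once with $L_k(z)=0$. It is visited at most $L$ times with $L_k(z)=L\ge1$, and only for $L\le N(z)$. Sum (10) on $\mathcal E_1\cap\mathcal E_2$, whose complement has probability at most $n^{-7}$. Taking expectations and using (9),
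$$\Sigma\le c\sqrt\iota\;\mathbb E\sum_z\sigma(z)\sqrt{N(z)}+cHZ\iota^3+\Sigma/2.$$
By optimism, $\mathrm{Reg}\le\Sigma+nH\Pr(\mathcal E_1^c)$. The lemma follows. ∎

## Appendix E. Proof of Lemma C.2

The procedure explores for $n$ episodes, replays the same $n$ policies, and plans pessimistically on the replayed data. Put $u=H^2SA\iota^3/n$. Since $HSA\le n$, the high-probability events below hold simultaneously with probability at least $1-1/n$.

### E.1 Exploration

**Algorithm.** Maintain a table $U(z)$, initially $1$, with $U_h(s)=\max_aU(h,s,a)$ and $U_{H+1}=0$. In episode $k$, act greedily with respect to the current table $U^k$.

Divide the visits to each triple into consecutive blocks. A block that starts after $t$ visits has length $1+\lfloor t/H\rfloor$. When an episode completes a block $B$ of $z$, update at the end of that episode:
$$U(z)\leftarrow U(z)\wedge\frac{\Sigma_B+\iota^2+1}{|B|},\qquad \Sigma_B=\sum_{k\in B}U^k_{h+1}(s_{h+1}^k).$$
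Below, $U$ denotes the final table and $N(z)$ the final visit count.

**The table becomes small.** Each block multiplies $t+H$ by at least $1+1/(2H)$, so each triple has at most $cH\iota$ blocks. Let $T_h=\sum_kU^k(z_h^k)=\sum_kU^k_h(s_h^k)$.

The first block of a triple contributes at most $1$ to $T_h$. The block following $B$ has length at most $(1+1/H)|B|+1$, so it contributes at most $1+(1+1/H)(\Sigma_B+\iota^2+1)$. Hence $T_h\le(1+1/H)T_{h+1}+cHSA\iota^3$. Since the table only decreases,
$$U_1(s_1)\le T_1/n\le cu.\tag{12}$$

**A small table implies coverage.** Let $\gamma=1-1/\iota$. The function $t\mapsto\exp(-t^{1/\gamma}/\iota)$ is concave on $[0,1]$. So every random variable $X\in[0,1]$ satisfies
$$\mathbb Ee^{-X/\iota}\le\exp\big(-(\mathbb EX^\gamma)^{1/\gamma}/\iota\big).$$
Whether a visit belongs to a given block is known before its successor is drawn. Markov's inequality for the resulting exponential supermartingale shows that each block satisfies, with probability at least $1-e^{-\iota}$,
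$$\sum_{k\in B}\big(\mathbb P_z(U_{h+1}^k)^\gamma\big)^{1/\gamma}\le\Sigma_B+\iota^2.$$

We have $U^k\ge U$ and $1/|B|\ge\psi(z):=H/(H+N(z))$. Therefore $U(z)\ge1\wedge[(\mathbb P_zU_{h+1}^\gamma)^{1/\gamma}+\psi(z)]$. The derivative of $t^\gamma$ is at least $1/2$ on $(0,1]$, so for every $z=(h,s,a)$,
$$U_h(s)^\gamma\ge1\wedge\big[\mathbb P_zU_{h+1}^\gamma+\psi(z)/2\big].$$
Backward induction and the concavity of $x\mapsto1\wedge x$ now give, for every policy $\pi$,
$$\mathbb E_\pi\Big[1\wedge\tfrac12\sum_h\psi(z_h)\Big]\le U_1(s_1)^\gamma\le cu.$$
The last step uses (12), $u\ge1/n$ and $n^{1/\iota}\le2$.

Let $\zeta$ be the first $h$ with $\sum_{t\le h}\psi(z_t)>1/2$, or $H+1$ if there is none. For $h<\zeta$ we have $N(z_h)\ge H$, and thus $1/N(z_h)\le2\psi(z_h)/H$. So every policy $\pi$ satisfies
$$\Pr\nolimits_\pi(\zeta\le H)\le cu,\qquad \mathbb E_\pi\sum_{h<\zeta}\frac1{N(z_h)}\le\frac{cu}H.\tag{13}$$

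### E.2 Replay and planning

**Algorithm.** Run the $n$ exploration policies again. Applying (2) to both runs, with high probability the replay visits each $z$ at least $L(z)=\lfloor N(z)/4-2\iota\rfloor_+$ times. (If it does not, return any deterministic policy.) Note that $L(z)+1\ge N(z)/(16\iota)$.

Form $\hat{\mathbb P}_z$ and $b_z$ from the first $L(z)$ replayed successors. Starting from $\underline V_{H+1}=0$, compute
$$\underline Q(z)=\big(r(z)+\hat{\mathbb P}_z\underline V_{h+1}-b_z(\underline V_{h+1})\big)_+,\qquad \underline V_h(s)=\max_a\underline Q(h,s,a),$$
with $\underline Q(z)=0$ when $L(z)=0$. Let $\pi^0$ be greedy with respect to $\underline Q$.

**Analysis.** Condition on the exploration run, which fixes $L$. Draw the replay's successor lists in advance, and define the estimates from these lists. Then $\underline V_{h+1}$ is independent of the lists at step $h$. By Lemma A.2, with high probability the residual $\delta(z)=r(z)+\mathbb P_z\underline V_{h+1}-\underline Q(z)$ satisfies, for all $z$,
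$$0\le\delta(z)\le c\iota\sqrt{\frac{\mathbb V_z\underline V_{h+1}}{N(z)}}+\frac{cH\iota^2}{N(z)}.$$
For $L(z)=0$ this follows from $0\le\delta(z)\le H$. Nonnegativity of $\delta$ gives $\underline V\le V^{\pi^0}\le V^\star$.

Fix $\nu$ and $h$. Let $\pi$ follow $\nu$ before step $h$ and act optimally from step $h$ on. Put $\Gamma=\mathbb E_\pi\sum_{t<\zeta}\delta(z_t)$. Since $\mathbb P_{z_t}\underline V_{t+1}-\underline V_t(s_t)\le\delta(z_t)$, Lemma A.1 with $\phi=H-\underline V$ bounds the expected total variance before $\zeta$ by $H^2+2H\Gamma$. Cauchy–Schwarz and (13) give
$$\Gamma\le c\iota\sqrt{(H+2\Gamma)u}+c\iota^2u,\qquad\text{and so}\qquad\Gamma\le c\iota\sqrt{Hu}+c\iota^2u.$$

For $t\ge h$, along $\pi$ we have $(V_t^\star-\underline V_t)(s_t)\le\delta(z_t)+\mathbb P_{z_t}(V_{t+1}^\star-\underline V_{t+1})$. Unroll this inequality until time $\zeta$, and bound the remainder by $H$ on $\{\zeta\le H\}$. This yields
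$$\sum_sd_h^\nu(s)\big(V_h^\star-V_h^{\pi^0}\big)(s)\le\Gamma+H\Pr\nolimits_\pi(\zeta\le H)\le c\iota\sqrt{Hu}+c\iota^2Hu.$$
Since $Hu=\iota^3\varepsilon_{\rm on}^2$ and $\varepsilon_{\rm on}\le1$, the right side is at most $c\iota^5\varepsilon_{\rm on}$. ∎
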